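\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs,cite,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\reals}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ones}{\mathds{1}}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\dmax}{d_{\mathrm{max}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cW}{\mathcal W}
\newcommand{\cbar}{\bar c}
\newcommand{\That}{\widehat T}

\title{Doubly stochastic factorization of the all-ones matrix\\ under non-uniform link costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how cheaply the scaled all-ones matrix $J$ of arbitrary order $n$ can be written as a product of doubly stochastic matrices, when a nonzero entry in position $(i,j)$ costs $c(i,j)$ and $c$ is a metric. We attach an explicit number $\Phi_i$ to each index $i$. For every $m\le n$, we construct a factorization into $O((n/m)\log n)$ symmetric one-peer factors (swaps allowed) whose cost is at most a constant times the $m$th smallest $\Phi_i$. A localized entropy inequality gives a converse. For hierarchical (ultrametric) costs, with any depth and any cluster sizes, these bounds determine the minimum cost of a doubly stochastic factorization up to an absolute constant factor. They also determine the trade-off between cost and length for one-peer factorizations, up to constant factors in both. For general metrics, the same holds with a further factor $O(\log\log n)$ in the cost, which cannot be removed from our formula. Finally, on every connected graph with unit edge costs, the minimum cost is of order $n(\log n+\cbar)$, where $\cbar$ is the mean distance.
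\end{abstract}

\section{Introduction}
The matrix $J:=\frac1n\ones\ones\tran\in\reals^{n\times n}$ replaces the values held by $n$ agents with their mean. A sequence $\cW=(W^{(1)},\ldots,W^{(q)})$ of doubly stochastic matrices with
\begin{equation}\label{eq:factor}
W^{(q)}W^{(q-1)}\cdots W^{(1)}=J
\end{equation}
performs this task in $q$ communication rounds, and such sequences serve as time-varying topologies in decentralized optimization \cite{ying,takezawa,nguyen}. Every off-diagonal nonzero is a message. If a message between agents $i$ and $j$ costs $c(i,j)$, then the sequence costs
\begin{equation}\label{eq:cost}
c(\cW):=\sum_{k=1}^q\ \sum_{(i,j)\,:\,W^{(k)}_{ij}\neq0}c(i,j).
\end{equation}
Our subject is the least possible value of \eqref{eq:cost}, and its dependence on the length $q$.

Earlier work is of three kinds. The first treats all pairs of agents alike. Hyper-cubes and exponential graphs give $q=\log_2n$ with one peer per round when $n$ is a power of two \cite{shi,ying}, and $q=O(\log n)$ is possible for all $n$ \cite{takezawa}. The least number of pairwise exchanges is $\frac12n\log_2n+O(n)$ \cite{janzer}.

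The second kind fixes a graph of admissible links. Factorizations exist on every connected undirected graph \cite{kogao,ko,hendrickx}, with general bounds on the number of pairwise exchanges that range from order $n\log n$ to order $n^2$. Message costs of approximate averaging have been studied on geometric networks; see, for example, \cite{benezit}.

The third kind is our starting point. Jiang, Nguyen, Uribe, and Ying \cite{jiang} point out that any two machines in a data center can communicate, but at prices that depend on their locations. They construct factorizations $J=J_0AJ_0$, where $J_0$ averages inside clusters and the sparse factor $A$ carries all the expensive messages, and they compare several choices of $A$ by cost and number of rounds. Their constructions treat one level of clusters and require each cluster to be at least as large as all later ones together. They prove no lower bound, so the best possible cost and the best possible trade-off are left open. We address both questions for arbitrary metric costs.

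\paragraph{Contributions}
Let $c$ be a metric, let $b_i(r)$ be the number of agents within distance $r$ of agent $i$, and put
\begin{equation}\label{eq:Phi}
\Phi_i:=\int_0^\infty\big(n-b_i(r)\big)\,\frac{\log (2n)}{\log (2b_i(r))}\,dr .
\end{equation}
Write $\Phi_{(1)}\le\cdots\le\Phi_{(n)}$ for these numbers in sorted order.
\begin{itemize}
\item For every $m\le n$, we construct in polynomial time a one-peer factorization of length $O((n/m)\log n)$ and cost $O(\Phi_{(m)})$ (Theorem~\ref{thm:upper}). The factors may swap values, so their diagonals need not be positive.

\item Every doubly stochastic factorization, of any length and density, costs $\Omega(\Phi_{(1)}/\kappa)$. A one-peer factorization of length at most $(n/4m)\log n$ costs $\Omega(\Phi_{(m)}/\kappa)$. Here $\kappa=1$ for hierarchical costs, and $\kappa\le\log\log(2n)$ for all metrics. These bounds hold even if the product is only required to be at least $J/2$ entrywise (Theorem~\ref{thm:lower}).

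\item On any connected graph with mean distance $\cbar$, the least number of messages in a doubly stochastic factorization is $\Theta(n\log n+n\cbar)$ (Theorem~\ref{thm:graph}). This also shows that the factor $\log\log(2n)$ above is needed for some metrics.
\end{itemize}
The ratio $\log n/\log b$ in \eqref{eq:Phi} is familiar from the data movement of the fast Fourier transform (FFT) in memory hierarchies \cite{hongkung,aacs,av}, and the recursion in our construction is that of the cache-oblivious FFT \cite{frigo}. Those FFT lower bounds concern a fixed computation graph, whereas ours must cover all supports and all weights. Entropy is a known potential function for problems of this type \cite{av,ko,ailon}. The new ingredients are an inequality that bounds \emph{where} in a metric space entropy can be produced, and a construction that uses the $m$ best locations in parallel, however irregularly they lie.

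\paragraph{Notation}
Logarithms are to base two, $n\ge2$, and $[n]:=\{1,\ldots,n\}$. The constants in $O$, $\Omega$, and $\Theta$ are absolute. Doubly stochastic matrices are nonnegative. The largest number of nonzeros in a row of $W$ is $\dmax(W)$. A \emph{one-peer matrix} is a symmetric doubly stochastic matrix with at most one off-diagonal nonzero per row. It applies \emph{exchanges} $\left[\begin{smallmatrix}1-t&t\\t&1-t\end{smallmatrix}\right]$, $0<t\le1$, to disjoint pairs of agents, and an exchange with $t=1$ is a \emph{swap}. Shannon entropy is denoted by $H$.

\paragraph{Outline}
Section~\ref{sec:profile} collects basic facts about $\Phi_i$. Section~\ref{sec:upper} gives the construction, and Section~\ref{sec:lower} the lower bound. Graphs are treated in Section~\ref{sec:graph}. Section~\ref{sec:app} draws the consequences for decentralized averaging, and Section~\ref{sec:conclusion} concludes.

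\section{Link costs and the cost profile}\label{sec:profile}
\begin{definition}[Link costs]
A \emph{metric} is a symmetric function $c\colon[n]^2\to\reals_{\ge0}$ that vanishes on the diagonal and satisfies the triangle inequality. Distinct agents may be at distance zero. The metric is \emph{hierarchical} if $c(i,k)\le\max\{c(i,j),c(j,k)\}$ for all $i,j,k$. The numbers \eqref{eq:Phi}, with $b_i(r):=|\{j:c(i,j)\le r\}|$, form the \emph{cost profile} of $c$.
\end{definition}
Hierarchical costs describe nested clusters, such as machines, racks, and sites. The price of a message is set by the smallest cluster that contains both ends, and it does not decrease when that cluster is enlarged.

For $s\in[n]$, let $r_i(s):=\min\{r\ge0:b_i(r)\ge s\}$. With $h:=\lceil n/2\rceil$, define
\[
\cbar_i:=\frac1n\sum_jc(i,j),\qquad \cbar:=\frac1n\sum_i\cbar_i,\qquad
\pi_i:=\int_0^{r_i(h)}\frac{dr}{\log(2b_i(r))}.
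\]
Informally, $\cbar_i$ is the price of bringing a value to agent $i$, and $\pi_i$ is the price of one bit of mixing near $i$. Note that $\int_0^\infty(n-b_i(r))\,dr=n\cbar_i$. For $r<r_i(h)$ we have $b_i(r)<n/2$, and for $r\ge r_i(h)$ the ratio of logarithms in \eqref{eq:Phi} is at most $2$. Hence
\begin{equation}\label{eq:split}
\max\big\{n\cbar_i,\ \tfrac12n\log(2n)\,\pi_i\big\}\le\Phi_i\le2n\cbar_i+n\log(2n)\,\pi_i .
\end{equation}
We also need the inequalities
\begin{equation}\label{eq:basic}
|r_i(s)-r_j(s)|\le c(i,j)\le\cbar_i+\cbar_j,\qquad r_i(h)\le2\cbar_i,\qquad \cbar_i\le r_i(h)+2\cbar .
\end{equation}
The first two follow from the triangle inequality. The third holds because at least $n/2$ agents are at distance $r_i(h)$ or more from $i$. For the last, average $\cbar_i\le c(i,j)+\cbar_j$ over the $h$ agents $j$ closest to $i$.

Finally, if a one-peer matrix $W$ acts only on a set $V$ of agents, then for every agent $o$,
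\begin{equation}\label{eq:layer}
c(W)\le2\sum_{x\in V}c(x,o)\le2n\cbar_o .
\end{equation}
Every permutation of $V$ is a product of two involutions of $V$, and so of two such matrices.

\section{Factorization by averaging units}\label{sec:upper}
The construction sends values to well-connected groups of agents, which average them in batches. A \emph{unit} $U$ consists of a set of \emph{occupied} agents, a subset $S(U)$ of \emph{ports}, and a sequence of one-peer matrices that act only on the occupied agents. The product of the sequence must average the values on $S(U)$ and leave all other values unchanged. We write $T(U)$ for its length and $c(U)$ for its cost.

\subsection{A one-level example}\label{sec:example}
Let $n=b^L$, with $b$ a power of two. Suppose that the agents lie in racks of size $b$, that messages inside a rack are free, and that all others cost $1$. Arrange the agents as an array $[b]^L$ whose lines along the first axis are the racks. Averaging along each axis in turn gives $J$. To treat axis $u$, apply the involution that interchanges coordinates $1$ and $u$, average in every rack, and apply the involution again. This takes $O(\log n)$ rounds and costs at most $2nL=2n\log n/\log b$.

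Now suppose that there is only one rack, and that all other agents stand alone. Each line can be swapped into the rack, averaged, and swapped back. The cost has the same order, but the number of rounds grows by a factor of order $n/b$. The general construction combines these two methods at every scale.

\subsection{From units to a factorization}
To handle arbitrary $n$, we use the sequential doubly stochastic factorization of \cite[Section~5]{jiang}; see also \cite{takezawa}. Let $n=n_1+\cdots+n_\tau$, where $n_1>\cdots>n_\tau$ are powers of two, and let $J_0$ be the direct sum of the averaging matrices of orders $n_1,\ldots,n_\tau$. Then
\begin{equation}\label{eq:sds}
J=J_0\,\That^{(1)}\cdots\That^{(\tau-1)}J_0 ,
\end{equation}
where $\That^{(k)}$ is an explicit one-peer matrix that acts only on the last $n_k+\cdots+n_\tau<2n_k$ agents.

\begin{lemma}\label{lem:reduce}
Let $n\ge64$, let $s$ be a power of two with $n^{1/17}\le s\le\sqrt n$, and let $o\in[n]$. Suppose that we are given units with $s$ ports each, which occupy disjoint sets of at most $n/2$ agents in total. Let $\lambda_U>0$ be weights with $\sum_U\lambda_U=1$. Then $J$ has a one-peer factorization whose length and cost are, respectively,
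\[
O\Big(\log n+\frac ns\max_U\lambda_U\big(T(U)+2\big)\Big)
\quad\text{and}\quad
O\Big(n\cbar_o+\frac ns\sum_U\lambda_U\Big[c(U)+\sum_{x\in S(U)}c(x,o)\Big]\Big).
\]
\end{lemma}
\begin{proof}
A \emph{pass} averages each member of a given family of disjoint $s$-element sets, called batches. We first perform a pass within the stated bounds. Split the batches into at most four groups of at most $n/(2s)$ batches each. For each group, apply a permutation that moves its values to unoccupied agents, average the batches there as described next, and undo the permutation. By \eqref{eq:layer}, the permutations cost $O(n\cbar_o)$.

There are at most $n/(2s)$ units, so those with $\lambda_U\ge s/n$ have total weight at least $1/2$. We can therefore distribute a group among these units so that $U$ receives at most $\lceil\lambda_Un/s\rceil\le2\lambda_Un/s$ batches. For each of its batches, a unit swaps the batch with its ports, runs its sequence, and swaps back. The units work in parallel on disjoint sets of agents. Applying \eqref{eq:layer} to the swaps gives the stated bounds for a pass.

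Now number the agents by decreasing distance from $o$. By \eqref{eq:layer}, a one-peer matrix on the last $u$ agents costs at most $2u\cbar_o$. So the at most $\log n$ factors $\That^{(k)}$ in \eqref{eq:sds} cost at most $4n\cbar_o$ in total.

It remains to factor $J_0$. Identify a block of order $2^p$ with $\{0,1\}^p$. The blocks of order less than $s$ lie among the last $s$ agents. We average them in parallel, one coordinate per round, at cost at most $2s\cbar_o\log n\le2n\cbar_o$. Every other block has $\log s\le p\le17\log s$, so its coordinates are covered by $17$ sets of size $\log s$. Averaging over each of these coordinate sets in turn averages the block. Thus $17$ passes treat all these blocks.
\end{proof}

\subsection{The unit construction algorithm}
Fix $n\ge64$ and $m\in[n]$. Let $Y$ consist of $m$ agents with the smallest values $\Phi_i$, and put $\phi:=\Phi_{(m)}/n$. Define $s_j:=2^{4^j}$, so that $s_0=2$ and $s_j=s_{j-1}^4$. Let $\ell\ge0$ be the largest integer with $s_{\ell+1}\le n/2$. Then $4^\ell\le\log n\le17\cdot4^\ell$, and $s=s_\ell$ is admissible in Lemma~\ref{lem:reduce}.

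If $s_{j+1}>b$, then $\log(2b)\le5\cdot4^j$. Hence the sum of $4^{-j}$ over all such $j\ge0$ is at most $7/\log(2b)$. Since $r_y(s)$ is the length of the interval $\{r\ge0:b_y(r)<s\}$, integration and \eqref{eq:split} give
\begin{equation}\label{eq:hub}
\sum_{j=0}^\ell4^{-j}r_y(s_{j+1})\le7\pi_y\le\eta:=14\cdot4^{-\ell}\phi
\quad\text{and}\quad \cbar_y\le\phi,\qquad y\in Y .
\end{equation}

Algorithm~\ref{alg:units} builds units of levels $0,\ldots,\ell$. A unit of level $j$ has $s_j$ ports, a \emph{center} in $Y$, and a \emph{width} $w(U)$, which counts its descendants of level $0$. The greedy choice of disjoint neighborhoods in the algorithm is a standard device in facility location; compare \cite{mettu}.

\begin{algorithm}[tb]
\caption{Construction of the averaging units}\label{alg:units}
\begin{algorithmic}[1]
\State \textbf{Input:} the metric $c$ and the set $Y$.
\State Set $\rho\gets\max_{y\in Y}r_y(16)$. Choose a maximal set $Z\subseteq Y$ with pairwise distances greater than $2\rho$. Put each agent within distance $2\rho$ of $Z$ into the pool $Q_0(z)$ of a closest $z\in Z$.
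\State For each $z\in Z$, create $\lfloor|Q_0(z)|/8\rfloor$ units of level $0$, with center $z$ and width $1$. Each requests two ports from $Q_0(z)$.
\For{$j=1,\ldots,\ell$}
\State For $y\in Y$, let the pool $Q_j(y)$ consist of $s_{j+1}$ agents closest to $y$.
\State Scan $Y$ in nondecreasing order of $r_y(s_{j+1})$. If $Q_j(y)$ meets $Q_j(z)$ for some $z$ selected earlier in this scan, set $z_j(y)\gets z$. Otherwise, select $y$ and set $z_j(y)\gets y$.
\State Sort the units of level $j-1$ into classes. A unit with center $y$ and width $w$ belongs to the class $(z_j(y),w)$.
\State In each class, form as many \emph{full} groups of $s_{j-1}^3$ units as possible. Split the remainder into \emph{partial} groups whose sizes are distinct powers of two.
\State Make each group of $a$ units in class $(z,w)$ the children of a unit of level $j$, with center $z$ and width $aw$. A full unit inherits the ports of its children. A partial unit requests $s_j$ new ports from $Q_j(z)$.
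\EndFor
\State Serve all the requests by distinct agents, and return the units of level $\ell$.
\end{algorithmic}
\end{algorithm}

\paragraph{The requests can be served}
The pools $Q_0(z)$ are disjoint and cover $Y$. Each contains all agents within distance $\rho$ of $z$, and so has at least $16$ members. Hence the number $M$ of units of level $0$ satisfies $M\ge m/16$, and they request at most a quarter of each pool.

By induction, the widths at level $j$ are powers of two not exceeding $s_j/2$. For $j\ge1$, each selected $z$ therefore has at most $4^{j-1}$ classes, with at most $3\cdot4^{j-1}$ partial groups in each. Since $s_j\ge16^j$, the requested fraction of $Q_j(z)$ is at most
\[
3\cdot16^{j-1}s_j/s_{j+1}\le16^j/s_j^3\le256^{-j}.
\]
Spread each request for a port uniformly over its pool. The pools used at any one level are disjoint, so every agent receives load at most $\frac14+\frac1{255}<\frac12$. By Hall's theorem, the requests can be served by distinct agents, and there are at most $n/2$ requests. A unit occupies its own ports and those of its descendants. Units of the same level thus occupy disjoint sets.

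\paragraph{The sequence of a unit}
A unit of level $0$ averages its two ports in one round. Consider a unit of level $j\ge1$ with $a$ children, and write $s=s_{j-1}$. Arrange its ports as an array $[s]^4$ and average along the four axes in turn, as in Section~\ref{sec:example}.
\begin{itemize}
\item In a full unit, we choose the array so that the port sets of the children are the lines along the first axis. For axis $u$, interchange coordinates $1$ and $u$, run the children in parallel, and interchange again.
\item In a partial unit, take the $s^3$ lines along axis $u$ in sets of $a$. Swap these $a$ lines with the ports of the children, run the children in parallel, and swap back.
\end{itemize}
In both cases there are $4s^3/a$ stages, each made of two involutions and one run of every child. The product averages the ports and restores all other values.

\paragraph{Length}
Let $\theta_j$ be the maximum of $w(U)T(U)/(4^js_j)$ over the units of level $j$. If the children of $U$ have width $w$ and length at most $T'$, then $w(U)T(U)\le4s^3w(T'+2)$. Since $2w\le s$, we get $\theta_j\le\theta_{j-1}+4^{1-j}$. As $\theta_0=1/2$, it follows that $\theta_\ell<2$. The weights $\lambda_U:=w(U)/M$ sum to one over the units of level $\ell$, and they satisfy
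\begin{equation}\label{eq:length}
\lambda_U\big(T(U)+2\big)\le3\cdot4^\ell s_\ell/M\le48\,s_\ell\log n/m .
\end{equation}

\paragraph{Cost}
Choose a unit $U_0$ of level $0$ uniformly at random. Let $U_j$ be its ancestor of level $j$, and let $y_j$ be the center of $U_j$. Then $U_\ell$ has distribution $\lambda$. Siblings have equal widths, so given $U_j$, the unit $U_{j-1}$ is a uniformly random child. Put
\[
\varepsilon_j:=r_{y_{j-1}}(s_{j+1}),\qquad D_0:=2\rho,\qquad D_j:=D_{j-1}+2\varepsilon_j\quad(j\ge1).
\]
The order of the scan gives $r_{y_j}(s_{j+1})\le\varepsilon_j$ and $c(y_{j-1},y_j)\le2\varepsilon_j$. In particular, $c(y_0,y_j)\le D_j$. By \eqref{eq:basic}, $\varepsilon_j\le r_{y_0}(s_{j+1})+D_{j-1}$, and so $D_j\le3D_{j-1}+2r_{y_0}(s_{j+1})$. Now \eqref{eq:hub} shows that $\rho\le\eta$, and that $\Sigma:=\sum_{j=0}^\ell4^{-j}D_j$ satisfies $\Sigma\le2\eta+\frac34\Sigma+2\eta$. Thus
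\begin{equation}\label{eq:drift}
\sum_{j=0}^\ell4^{-j}D_j\le16\eta .
\end{equation}

For a unit $U$ of level $j$, let $D(U):=\E[D_j\mid U_j=U]$. We claim that the mean distance from the ports of $U$ to its center is at most $D(U)$. This is clear for $j=0$. For $j\ge1$, the induction hypothesis shows that the ports of the \emph{children} are at mean distance at most
\[
\E[D(U_{j-1})+2\varepsilon_j\mid U_j=U]=D(U)
\]
from the center of $U$. This proves the claim for full units. The ports of a partial unit are within $r_{y_j}(s_{j+1})\le\varepsilon_j\le D_j$ of its center, so the claim holds for these as well.

During one run of $U$, its involutions move each of the $as$ ports of the children at most $8s^3/a$ times. They move each new port, if there are any, eight times. By \eqref{eq:layer}, they cost at most $32s_jD(U)$. Therefore
\[
\E\,c(U_j)\le4s_{j-1}^3\,\E\,c(U_{j-1})+32s_j\,\E D_j,\qquad c(U_0)\le4D_0 .
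\]
Divide by $4^js_j$, sum over $j$, and use \eqref{eq:drift}. This gives $\E\,c(U_\ell)\le512\cdot4^\ell s_\ell\eta=O(s_\ell\phi)$. Moreover, for $o\in Y$ we have $c(y_\ell,o)\le2\phi$ by \eqref{eq:basic}, and $D_\ell=O(\phi)$ by \eqref{eq:drift}. Hence
\begin{equation}\label{eq:unitcost}
\sum_U\lambda_U\Big[c(U)+\sum_{x\in S(U)}c(x,o)\Big]=O(s_\ell\phi).
\end{equation}

These estimates yield the first main result.
\begin{theorem}[Upper bound]\label{thm:upper}
For every metric $c$ on $[n]$ and every $m\in[n]$, the matrix $J$ is a product of $O((n/m)\log n)$ one-peer matrices of total cost $O(\Phi_{(m)})$. The factors can be computed in polynomial time.
\end{theorem}
\begin{proof}
For $n\ge64$, insert \eqref{eq:length}, \eqref{eq:unitcost}, and $\cbar_o\le\phi$ into Lemma~\ref{lem:reduce}. The construction needs only sorting, greedy selection, and one bipartite matching. For $n<64$, use \eqref{eq:sds} and average each block one coordinate at a time. This gives $O(1)$ factors, each of cost at most $2\Phi_{(1)}$ by \eqref{eq:layer} and \eqref{eq:split}.
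\end{proof}

\section{A lower bound for doubly stochastic factorizations}\label{sec:lower}
For a metric $c$, let $c^p$ denote its entrywise power, and define
\[
\kappa(c):=\min\Big\{\log\log(2n),\ \inf\Big\{\frac p{p-1}:\ p>1,\ c^p\text{ is a metric}\Big\}\Big\}\ge1,
\]
with $\inf\emptyset=\infty$. Every positive power of a hierarchical metric is hierarchical, so $\kappa(c)=1$ in that case.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $c$ be a metric on $[n]$. Let $\cW=(W^{(1)},\ldots,W^{(q)})$ be a sequence of doubly stochastic matrices with $W^{(q)}\cdots W^{(1)}\ge J/2$ entrywise. If $m\in[n]$ satisfies
\begin{equation}\label{eq:budget}
(m-1)\sum_{k=1}^q\log\dmax(W^{(k)})\le\tfrac14n\log n ,
\end{equation}
then $c(\cW)=\Omega(\Phi_{(m)}/\kappa(c))$. In particular, $c(\cW)=\Omega(\Phi_{(1)}/\kappa(c))$ always holds.
\end{theorem}
The sequence $\cW$ is fixed for the rest of this section.

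\subsection{Entropy production}
Put $P^{(0)}:=I$ and $P^{(k)}:=W^{(k)}P^{(k-1)}$, and let $H_k(i)$ be the entropy of row $i$ of $P^{(k)}$. The entropy \emph{produced} by agent $i$, in round $k$ and in total, is
\[
g_k(i):=H_k(i)-\sum_jW^{(k)}_{ij}H_{k-1}(j),\qquad g(i):=\sum_{k=1}^qg_k(i).
\]
Recall that a mixture of probability vectors $p_a$ with weights $\mu_a$ satisfies
\begin{equation}\label{eq:mixture}
0\le H\Big(\sum_a\mu_ap_a\Big)-\sum_a\mu_aH(p_a)\le H(\mu).
\end{equation}
The columns of each factor sum to one, so $\sum_ig(i)=\sum_iH_q(i)$. Each row of $P^{(q)}$ is a mixture that gives weight $1/2$ to the uniform vector. Hence
\begin{equation}\label{eq:g}
0\le g_k(i)\le\log\nnz(W^{(k)}_{i,:}),\qquad \tfrac12n\log n\le\sum_ig(i)\le n\log n ,
\end{equation}
where $\nnz$ counts nonzero entries.

We use a random walk $X_q,X_{q-1},\ldots,X_0$ that runs backward through the rounds. It starts at a uniformly random agent and moves from $X_k=i$ to $X_{k-1}=j$ with probability $W^{(k)}_{ij}$. By double stochasticity, every $X_k$ is uniform. Given $X_q=i$, the law of $X_0$ is row $i$ of $P^{(q)}$. So every metric $\delta$, with mean $\bar\delta$, satisfies
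\begin{equation}\label{eq:transport}
\tfrac12n\bar\delta\le n\,\E\,\delta(X_q,X_0)\le n\,\E\sum_{k=1}^q\delta(X_k,X_{k-1})\le\delta(\cW).
\end{equation}

\subsection{A localized entropy inequality}
The next lemma says that entropy is expensive to produce at an agent that has few others nearby.
\begin{lemma}\label{lem:key}
Let $\delta$ be any metric on $[n]$, and let $s\in[h]$. Let $\rho_i$ be the radius $r_i(s)$ computed for $\delta$, and let $\beta_i:=|\{j:\delta(i,j)<\rho_i\}|$. Then
\[
\sum_{i\,:\,\rho_i>0}g(i)\,\frac{\rho_i}{\log(2\beta_i)}\le215\,\delta(\cW).
\]
\end{lemma}
\begin{proof}
Put $\omega_i:=\rho_i/\log(2\beta_i)$ if $\rho_i>0$, and $\omega_i:=0$ otherwise. The left-hand side equals $n\,\E\sum_k\omega_{X_k}g_k(X_k)$. We cut the walk into segments, and bound the entropy collected on a segment by the entropy of its endpoint.

\emph{Step 1: neighborhoods.}
For $y$ with $\rho_y>0$, let $\sigma_y:=|\{j:\delta(y,j)<3\rho_y/5\}|$. Divide $[\rho_y/10,\rho_y/5)$ into $\sigma_y$ equal half-open intervals. At most $\sigma_y-1$ agents have their distance from $y$ in this range, so one of the intervals contains no such distance. Let $a$ be its left endpoint, and put $B_y:=\{j:\delta(y,j)<a\}$. Define also the rank $\nu(i,x):=|\{j:\delta(i,j)\le\delta(i,x)\}|$. For all $i,x\in B_y$ and $j\notin B_y$,
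\begin{subequations}
\begin{gather}
\delta(y,j)\ge\rho_y/10,\qquad\delta(i,j)\ge\rho_y/(10\sigma_y),\label{eq:B1}\\
\tfrac45\rho_y\le\rho_x\le\tfrac65\rho_y,\qquad\beta_x\ge\sigma_y,\qquad\nu(i,x)\le\sigma_y .\label{eq:B2}
\end{gather}
\end{subequations}
Here \eqref{eq:B1} follows from the choice of $a$, and the bounds on $\rho_x$ from \eqref{eq:basic}. An agent counted by $\sigma_y$ is at distance less than $\frac45\rho_y\le\rho_x$ from $x$, so $\beta_x\ge\sigma_y$. An agent counted by $\nu(i,x)$ is at distance at most $\delta(y,i)+\delta(i,x)<3\rho_y/5$ from $y$, so $\nu(i,x)\le\sigma_y$.

\emph{Step 2: segments.}
The first segment starts at time $q$. Suppose that a segment starts at time $k\ge1$, at $y=X_k$. If $\rho_y=0$, it ends at time $t=k-1$. Otherwise, it ends at the largest $t<k$ with $X_t\notin B_y$, or at $t=0$ if there is no such time. If $t\ge1$, the next segment starts at time $t$. The segment \emph{collects} $\sum_{l=t+1}^k\omega_{X_l}g_l(X_l)$. Segments with $\rho_y=0$ collect nothing, and we omit them from all sums below.

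Condition on the walk up to the start $(k,y)$ of a segment. As $l$ decreases from $k$, both the row $P^{(l)}_{X_l,:}$ and the quantity $H_l(X_l)+\sum_{u=l+1}^kg_u(X_u)$ are martingales, and $t$ is a bounded stopping time. Thus $P^{(k)}_{y,:}=\E P^{(t)}_{X_t,:}$, and by \eqref{eq:mixture},
\begin{equation}\label{eq:stop}
\E\sum_{l=t+1}^kg_l(X_l)=H_k(y)-\E H_t(X_t)\le H(t,X_t),
\end{equation}
where $H(t,X_t)$ is the entropy of the conditional law of the endpoint.

Call $(l,i,j)$ an \emph{exit} if $l\le k$, $i\in B_y$, $j\notin B_y$, and $W^{(l)}_{ij}>0$. List the exits in order of decreasing $l$, with ties broken in a fixed way. If the segment leaves $B_y$, let $N$ be the position in the list of the exit that it uses. Otherwise, let $N$ be the length of the list. In both cases,
\begin{equation}\label{eq:passed}
\text{each of the first $N$ exits $(l,i,j)$ satisfies $t<l\le k$ and $X_l\in B_y$.}
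\end{equation}
The endpoint is determined by $N$ and one further label, which is either ``left $B_y$'' or the position $X_0\in B_y$. This label takes at most $2\sigma_y$ values. Gibbs' inequality, applied with the distribution $1/((u+1)(u+2))$ on the integers $u\ge0$, gives
\[
H(N)\le\E\log\big((N+1)(N+2)\big)\le\E\log\big(2\sigma_y^6(1+N/\sigma_y^3)^2\big)\le1+6\log\sigma_y+3\,\E N/\sigma_y^3 .
\]
So the right-hand side of \eqref{eq:stop} is at most $7\log(2\sigma_y)+3\,\E N/\sigma_y^3$. By \eqref{eq:B2}, $\omega_x\le\frac65\rho_y/\log(2\sigma_y)$ on $B_y$. The segment therefore collects at most $9\rho_y+4\rho_y\E N/\sigma_y^3$ in conditional expectation. Summing over the segments and removing the conditioning, we get
\begin{equation}\label{eq:segments}
\sum_i\omega_ig(i)\le9n\,\E\sum_{\text{segments}}\rho_y+4n\,\E\sum_{\text{segments}}\frac{\rho_yN}{\sigma_y^3}.
\end{equation}

\emph{Step 3: charging to messages.}
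A segment that leaves $B_y$ has $\delta$-length at least $\rho_y/10$. A segment that does not leave is the last one, and then $\rho_y\le\frac54\rho_{X_0}$. By \eqref{eq:basic} and \eqref{eq:transport}, $\sum_i\rho_i\le2n\bar\delta\le4\delta(\cW)$. Using \eqref{eq:transport} once more,
\[
n\,\E\sum_{\text{segments}}\rho_y\le10\,\delta(\cW)+\tfrac54\sum_i\rho_i\le15\,\delta(\cW).
\]
Next, \eqref{eq:B1}, \eqref{eq:B2}, and \eqref{eq:passed} show that
\[
\frac{\rho_yN}{\sigma_y^3}\le10\sum_{\text{first $N$ exits }(l,i,j)}\frac{\delta(i,j)}{\nu(i,X_l)^2}.
\]
The time intervals $(t,k]$ of different segments are disjoint, so each triple $(l,i,j)$ occurs for at most one segment. Since $X_l$ is uniform and the $u$th closest agent to $i$ has rank at least $u$, we have $n\,\E\,\nu(i,X_l)^{-2}\le\sum_{u\ge1}u^{-2}<2$. Hence $n\,\E\sum_{\text{segments}}\rho_yN/\sigma_y^3\le20\,\delta(\cW)$. Substitution into \eqref{eq:segments} gives the constant $9\cdot15+4\cdot20=215$.
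\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $\beta_i\le s$, Lemma~\ref{lem:key} with $\delta=c$ gives
\begin{equation}\label{eq:onescale}
\sum_ig(i)\,r_i(s)\le215\log(2s)\,c(\cW),\qquad s\in[h].
\end{equation}
Take $s=h$. Together with $\cbar_i\le r_i(h)+2\cbar$, \eqref{eq:g}, and \eqref{eq:transport}, this yields
\begin{equation}\label{eq:gcbar}
\sum_ig(i)\,\cbar_i=O(\log n)\,c(\cW).
\end{equation}

We now bound $\sum_ig(i)\pi_i$ in two ways. First, let $L:=\lceil\log\log(2n)\rceil$ and $u_l:=\min\{2^{2^l-1},h\}$. Then $u_0=1$, $u_L=h$, and $\log(2u_l)\le2\log(2u_{l-1})$. Splitting the integral $\pi_i$ at the radii $r_i(u_l)$ shows that $\pi_i\le\sum_{l=1}^L2r_i(u_l)/\log(2u_l)$. By \eqref{eq:onescale}, $\sum_ig(i)\pi_i\le430L\,c(\cW)$.

Second, suppose that $c^p$ is a metric for some $p>1$. For $R>0$, apply Lemma~\ref{lem:key} to the metric $\delta_R:=\min\{1,(c/R)^p\}$, with $s=h$. If $R<r_i(h)$, then $\rho_i=1$ and $\beta_i\le b_i(R)$. Therefore
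\[
\sum_{i\,:\,r_i(h)>R}\frac{g(i)}{\log(2b_i(R))}\le215\,\delta_R(\cW).
\]
Integrate over $R>0$. Since $\int_0^\infty\delta_R(i,j)\,dR=\frac p{p-1}c(i,j)$, we obtain $\sum_ig(i)\pi_i\le215\frac p{p-1}c(\cW)$.

Thus $\sum_ig(i)\pi_i=O(\kappa(c))\,c(\cW)$. With \eqref{eq:split} and \eqref{eq:gcbar}, it follows that
\begin{equation}\label{eq:final}
\sum_ig(i)\,\Phi_i=O\big(\kappa(c)\,n\log n\big)\,c(\cW).
\end{equation}
By \eqref{eq:g} and \eqref{eq:budget}, the $m-1$ agents with the smallest $\Phi_i$ produce at most $\frac14n\log n$ bits together. The others produce at least $\frac14n\log n$ bits. So the left-hand side of \eqref{eq:final} is at least $\frac14n\log n\cdot\Phi_{(m)}$.
\end{proof}

\section{Factorization on a fixed graph}\label{sec:graph}
Suppose now that messages may travel only along the edges of a connected undirected graph $G$ with nonnegative edge costs, and let $c$ be its shortest-path metric. An exchange between $i$ and $j$ can be simulated on $G$. We swap the value of $i$ along a shortest path to the vertex before $j$, perform the exchange there, and undo the swaps. This at most doubles the cost. Conversely, each edge $\{i,j\}$ costs at least $c(i,j)$. So the cost bounds of Theorems~\ref{thm:upper} and~\ref{thm:lower} carry over to $G$, although the bound on the length does not. For unit edge costs, a different unit closes the gap between them.

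\begin{theorem}\label{thm:graph}
Let $G$ be a connected graph on $[n]$, and let $\cbar$ be the mean of its hop distance $c$. Among all doubly stochastic factorizations of $J$ whose off-diagonal nonzeros lie on edges of $G$, the least total number of off-diagonal nonzeros is $\Theta(n\log n+n\cbar)$. This order is attained by one-peer factors.
\end{theorem}
The lower bound combines two elementary estimates (compare \cite{ko,janzer}). The content of the theorem is that they are tight on every graph.
\begin{proof}
A row with $u$ off-diagonal nonzeros produces at most $\log(1+u)\le u$ bits. So the lower bound follows from \eqref{eq:g} and \eqref{eq:transport}.

For the upper bound, we may assume that $n\ge64$. Choose $o$ with $\cbar_o\le\cbar$, and let $s=2^a$ be the largest power of two with $s^3\le n$. Then $s\ge n^{1/6}$. We use only the first $s^2+1+s\le n/2$ vertices of a breadth-first search from $o$. By \eqref{eq:basic}, they are all within distance $2\cbar$ of $o$. By Lemma~\ref{lem:reduce} and the simulation above, it suffices to build on them one unit with $s$ ports and cost $O(s(\cbar+a))$.

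\emph{Placing a binary tree.}
The first $s^2+1$ vertices span a subtree of the search tree, and we call the other $s$ vertices \emph{spare}. A depth-first tour of the subtree crosses each edge twice, at steps of opposite parity. For $t\in[s^2]$, let $v_t$ be the lower endpoint of the edge crossed at step $2t$. The $v_t$ are distinct and satisfy $c(v_t,v_{t+1})\le3$; such orderings go back to Sekanina \cite{sekanina}. For an interval $I\subseteq[s^2]$, let $\alpha(I)$ be the lowest common ancestor of $\{v_t:t\in I\}$. The part of the tour from step $2\min I$ to step $2\max I$ visits all these vertices, and so it visits $\alpha(I)$. Every vertex on this part is an endpoint of the edge of some step $2t$ with $t\in I$. Hence some $t(I)\in I$ satisfies $c(v_{t(I)},\alpha(I))\le1$.

Halve $[s^2]$ repeatedly to get a complete binary tree of intervals, of height $a$. Going down from the root, give each interval $I$ the index $t\in I$ closest to $t(I)$ that no ancestor has taken, and put $f(I):=v_t$. This is possible because $|I|\ge s>a$, and the map $f$ is injective. If $u(I)$ indices of $I$ were taken by ancestors, then $|t-t(I)|\le u(I)$, and so $c(f(I),\alpha(I))\le1+3u(I)$. Over the $2^e$ intervals of depth $e$, the numbers $u(I)$ sum to $2^e-1$. Thus the mean of $c(f(I),\alpha(I))$ at each depth is at most $4$. Along a root-to-leaf path, the vertices $\alpha(I)$ descend in the search tree, by at most $2\cbar$ in total. The images under $f$ of the root-to-leaf paths therefore have mean length at most $2\cbar+8(a+1)$.

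\emph{Averaging through the tree.}
The ports are the images of the $s$ leaves. We define a \emph{call} to a node. A call to a leaf does nothing. Let $I$ have children $I'$ and $I''$.
\begin{itemize}
\item An odd-numbered call to $I$ first calls $I'$ and $I''$, then averages the values at $f(I')$ and $f(I'')$, and finally swaps the values at $f(I')$ and $f(I)$.
\item An even-numbered call to $I$ swaps the values at $f(I'')$ and $f(I)$.
\end{itemize}
Call the root $s$ times, and after each call swap its value with that of a new spare vertex. A node of depth $e$ is called $2^{a-e}$ times. A leaf is untouched before its only call, and $f(I'')$ is untouched between an odd-numbered call to $I$ and the next call to $I$. By induction on the height, every call to $I$ leaves at $f(I)$ the mean of the initial values on the leaves below $I$.

Mark the $s$ values that start at the leaves, and let marks move with swaps. The same induction shows that every call delivers a marked value, so only marked values are ever averaged. At the end, the marked values sit on the spare vertices and equal the required mean, and all other values have only been permuted. One more permutation of the $3s-1$ occupied vertices moves the means to the ports and restores the other values.

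This permutation and the swaps with spare vertices cost $O(s\cbar)$ by \eqref{eq:layer}. The exchanges in a call to $I$, apart from those in the calls it makes, cost $O\big(c(f(I),f(I'))+c(f(I),f(I''))\big)$. Summed over all calls, this is $O(s)$ times the mean length of a root-to-leaf path. The unit thus costs $O(s(\cbar+a))$.
\end{proof}

Theorem~\ref{thm:graph} shows that $\kappa(c)$ cannot be dropped from Theorem~\ref{thm:lower}. On a complete binary tree with $n$ vertices, $\cbar=O(\log n)$, so the least cost is $\Theta(n\log n)$. But $b_i(r)\le3\cdot2^r$ for all $i$, and hence, for large $n$,
\[
\Phi_{(1)}\ge\frac{n\log n}2\int_0^{\log(n/6)}\frac{dr}{r+3}=\Omega(n\log n\log\log n).
\]

\section{Application in decentralized averaging}\label{sec:app}
Under \eqref{eq:factor}, the iteration $x^{(k)}=W^{(k)}x^{(k-1)}$ reaches exact consensus in $q$ rounds. When the sequence is repeated inside an optimization method, the guarantees in \cite{takezawa,nguyen} depend on it through $q$. It is therefore natural to ask for the cheapest sequence of a given length. Let $\OPT(q)$ be the least cost of a one-peer factorization of length at most $q$ (infinite if there is none), and let $\OPT$ be the least cost of any doubly stochastic factorization.

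\begin{corollary}[Cost versus rounds]\label{cor:tradeoff}
There is an absolute constant $C$ such that every hierarchical metric satisfies $\Phi_{(1)}/C\le\OPT\le C\Phi_{(1)}$. Moreover, for $q\ge\log n$ and $m=\lceil n\log n/(4q)\rceil$,
\[
\OPT(q)\ge\Phi_{(m)}/C\qquad\text{and}\qquad\OPT(Cq)\le C\,\Phi_{(m)} .
\]
For a general metric $c$, the same holds with both lower bounds divided by $\kappa(c)$.
\end{corollary}
\begin{proof}
Apply Theorems~\ref{thm:upper} and~\ref{thm:lower}, first with $m=1$ and then with the stated $m$. In the second case, \eqref{eq:budget} holds for every one-peer sequence of length at most $q$, and $(n/m)\log n\le4q$.
\end{proof}

\paragraph{One level of clusters}
Take clusters of arbitrary sizes $n_1\ge\cdots\ge n_\tau$, and count only inter-cluster messages. An agent in cluster $k$ has $\Phi_i=(n-n_k)\log(2n)/\log(2n_k)$. So the least number of inter-cluster messages is
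\[
\Theta\Big((n-n_1)\,\frac{\log(2n)}{\log(2n_1)}\Big),
\]
which depends on the partition only through its largest cluster. The partitions in \cite{jiang} have $n_1\ge n/2$, and the factors $\That^{(k)}$ constructed there use at most $4(n-n_1)$ inter-cluster messages. Those factors are therefore optimal, up to a constant, in the setting for which they were designed.

A limit on the rounds can change the answer. Let $n$ be a perfect square, with one cluster of $\sqrt n$ agents and all other agents alone. Then $O(n)$ inter-cluster messages suffice in $O(\sqrt n\log n)$ one-peer rounds. With at most $\frac14\sqrt n\log n$ one-peer rounds, Theorem~\ref{thm:lower} with $m=\sqrt n+1$ shows that $\Omega(n\log n)$ such messages are needed.

\paragraph{Regular hierarchies}
Suppose that the clusters of level $l$ partition the agents into sets of equal size $\mu_l$, and that these partitions are nested, with $1=\mu_0<\cdots<\mu_L=n$. Let a message cost $\gamma_l$ if the smallest cluster containing both ends has level $l$, where $0=\gamma_0\le\cdots\le\gamma_L$. All the $\Phi_i$ are then equal. So $O(\log n)$ one-peer rounds already attain the optimal order of cost, which is listed in Table~\ref{tab:summary}. For comparison, take racks of size $b\le n/2$, with $n$ and $b$ powers of two. The one-peer hyper-cube aligned with the racks sends $n\log(n/b)$ inter-rack messages, while the optimum is $\Theta(n\log n/\log(2b))$. At $b=\sqrt n$, the saving is a factor of order $\log n$.

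\begin{table}[tb]
\centering
\begin{tabular}{lll}\toprule
Link costs & Order of the least cost & Rounds used\\\midrule
Clusters $n_1\ge\cdots\ge n_\tau$ & $(n-n_1)\log(2n)/\log(2n_1)$ & $O((n/n_1)\log n)$\\
Regular hierarchy & $n\log n\sum_{l<L}(\gamma_{l+1}-\gamma_l)/\log(2\mu_l)$ & $O(\log n)$\\
Any hierarchy & $\Phi_{(1)}$ & $O(n\log n)$\\
Any metric & between $\Phi_{(1)}/\log\log(2n)$ and $\Phi_{(1)}$ & $O(n\log n)$\\
Graph with unit costs & $n\log n+n\cbar$ & not optimized\\\bottomrule
\end{tabular}
\caption{Least cost of a doubly stochastic factorization of $J$. Each upper bound is attained by one-peer factors, in the stated number of rounds.}\label{tab:summary}
\end{table}

\section{Conclusion}\label{sec:conclusion}
For hierarchical link costs, the sorted profile $\Phi_{(1)},\ldots,\Phi_{(n)}$ describes exact doubly stochastic averaging up to constant factors in cost and in rounds. Its first entry gives the least cost, and its $m$th entry gives the cost of finishing in order $(n/m)\log n$ one-peer rounds. For general metrics, the description holds up to a factor $O(\log\log n)$ in cost. For graphs with unit costs, the least cost has order $n(\log n+\cbar)$.

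Three questions remain. We do not know an efficiently computable quantity that gives the least cost within a constant factor for every metric. Our constructions rely on swaps, and we have not determined the least cost when all factors must have positive diagonals. Finally, the constants in our proofs are large, and they would need to be reduced before the constructions could be recommended for networks of moderate size.

\end{document}
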